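# Mixed-frequency IV regression with long memory and few high-frequency observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax mean-integrated squared error in the high-dimensional mixed-frequency IV regression. The rate is sharp jointly in the number of periods $T$, the number of high-frequency measurements per period, and their noise level, under short or long memory. Babii (2020) obtained the rate $T^{-2\gamma/(2\gamma+1)}$ for slopes of regularity $\gamma\le1$ from completely observed trajectories with short memory. We give necessary and sufficient conditions for this rate at every $\gamma>0$. For a regressor as regular as Brownian motion, two exact measurements per period at suitably randomized times suffice, whereas a common grid needs of order $T$ points. The rate also survives long memory in the first stage, up to an explicit threshold. The lower bounds cover all sequential sampling schemes. They also show that no data-driven tuning can avoid the trade-off between bias and variance in the Tikhonov bound.

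**Keywords:** high-dimensional IV regression, mixed-frequency data, Tikhonov regularization, minimax rates, long memory, sampling design.

**JEL Classifications:** C14, C22, C26.

## 1 Introduction

Many economic outcomes are recorded once a day but depend on the whole intraday path of an endogenous variable, such as a price. Babii (2020) showed that a single daily instrument can identify the slope function in such a regression. His main result, Theorem 3.1, bounds the risk of the Tikhonov estimator by
$$
\mathbb E\|\hat\beta-\beta\|^2=O\Big(\frac1{\alpha T}+\alpha^{2\gamma}\Big),\tag{1}
$$
where $\gamma\le1$ is the regularity of the slope and $\alpha$ is the regularization parameter. The best $\alpha$ gives the rate $T^{-2\gamma/(2\gamma+1)}$. The theorem requires summable autocovariances and complete trajectories. His Theorem 3.2 replaces $\kappa$-Hölder trajectories with a grid of $m\gtrsim T^{(2\gamma+3)/(2\kappa(2\gamma+1))}$ points per period.

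In this paper, we find how far these requirements can be weakened and what happens beyond that point. Let the regressor be indexed by $[0,1]^d$ and measured $m$ times per period with noise level $\sigma\in[0,1]$. We prove that the minimax risk, over all estimators and all ways of placing the measurements, is of order
$$
T^{-\frac{2\gamma a}{2\gamma+1}}+\left[T^{-b}+(Tm)^{-\frac{2\nu}{2\nu+d-2\kappa_m}}+\Big(\frac{\sigma^2}{Tm}\Big)^{\frac{2\nu}{2\nu+d}}\right]^{2\gamma\wedge1},\qquad \kappa_m=\min\Big\{\kappa,\,m-1,\,\frac d2\Big\}.\tag{2}
$$
Here $\kappa$ is the mean-square smoothness of the trajectories and $\nu$ is the smoothness of the first stage. The exponents $a,b\in(0,1]$ describe the memory of the moment condition and of the first stage, with $a=b=1$ under short memory. The upper and lower bounds match without logarithmic factors.

Thus the exponent obtained from (1) cannot be increased, but it can be reached from far less information. Take $d=a=b=\gamma=1$, $\kappa=\nu=1/2$, and $\sigma=0$. Babii's condition asks for $T^{5/3}$ points per period. We show that on a common grid the necessary and sufficient number is of order $T$. If the measurement times can vary across periods, that number is two.

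**Contribution and related literature.** First, rates for functional IV regression are derived by Florens and Van Bellegem (2015), Benatia, Carrasco, and Florens (2017), and Seong and Seo (2025), who work with function-valued instruments. Babii, Carrasco, and Tsafack (2024) obtain nearly minimax rates at every regularity level for exogenous, independent, completely observed curves. Meunier et al. (2024) give minimax rates for kernel IV regression. These papers do not characterize the joint effect of memory and sampling described by (2).

Second, we use the theory of inverse problems with an inexact operator. Iterated Tikhonov regularization is the standard way to reach $\gamma>1$ (Engl, Hanke, and Neubauer, 1996), and we claim no novelty for that step. Our Lemma A.1, with its exponent $2\gamma\wedge1$, is a version of the estimates of Plato and Vainikko (1990). Hoffmann and Reiss (2008) and Johannes and Schwarz (2012) study Gaussian models with separate noise levels for the operator and the data. Our trade-off bound is in the spirit of Brown and Low (1996).

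Lastly, the contrast between common and independent designs is due to Cai and Yuan (2011), for the mean of noisy curves. Yan and Yao (2026a,b) establish minimax rates for exogenous functional regression with noisy measurements at independent locations. Our design makes the locations within a period dependent. It adapts the multilevel method of Heinrich and Sindambiwe (1999), where the critical smoothness $d/2$ already appears. It also uses the random levels of Rhee and Glynn (2015) and multiwavelets of the type introduced by Alpert (1993). Assouad's method is applied to sequential measurements as in Arias-Castro, Candès, and Davenport (2013). To our knowledge, the rate (2), including the role of $m-1$, and the sharp thresholds that follow from it are new.

Section 2 recalls the model. Section 3 presents the estimators and states the results, and Section 4 concludes. Proofs are collected in the appendix.

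## 2 Mixed-frequency IV regression

### 2.1 The model

Let $Y_t$ be a scalar outcome, $Z_t$ a random element of $L_2(S)$ with $S\subset\mathbf R^d$, and $W_t$ a vector of instruments. The model is
$$
Y_t=\int_S\beta(s)Z_t(s)\,\mathrm ds+U_t,\qquad \mathbb E[U_t|W_t]=0.
$$
We observe $(Y_t,W_t)$ for $t=1,\dots,T$, together with either the trajectory $Z_t$ or finitely many measurements of it.

### 2.2 Identification

Fix an instrument function $\Psi$ such that $\Psi_t=\Psi(\cdot,W_t)$ takes values in a separable $L_2$ space $\mathcal G$. Suppose that $k(s)=\mathbb E[Z_t(s)\Psi_t]\in\mathcal G$ is square-integrable and does not depend on $t$. Then
$$
r=\mathbb E[Y_t\Psi_t]=K\beta,\qquad Kf=\int_Sf(s)k(s)\,\mathrm ds.
$$
Babii (2020) makes $K$ injective by assuming that $M\phi=\mathbb E[\phi(W_t)\Psi_t]$ is injective and that $Z$ is *linearly complete* for $W$. The latter means that $\mathbb E[\langle Z_t,f\rangle|W_t]=0$ only for $f=0$.

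Our upper bounds need neither condition. Assumption 3.2 below places $\beta$ in the orthogonal complement of the null space of $K$, where the solution is unique. Our lower bounds hold whether or not linear completeness is imposed.

## 3 Tikhonov regularization

### 3.1 Estimator

For an operator $A:L_2(S)\to\mathcal G$ and $\alpha>0$, put
$$
\mathsf R_\alpha(A)=\sum_{i=1}^{\lceil\gamma\rceil}\alpha^{i-1}(\alpha I+A^*A)^{-i}A^*.
$$
Let $\hat r=T^{-1}\sum_tY_t\Psi_t$, and let $\hat K$ be the operator with kernel $\hat k=T^{-1}\sum_tZ_t\otimes\Psi_t$. With complete trajectories we use
$$
\hat\beta=\mathsf R_\alpha(\hat K)\hat r.
$$
For $\gamma\le1$ this is Babii's estimator. With discrete measurements, only the estimate of $K$ will change.

### 3.2 Statistical properties

We restrict dependence through the growth of partial sums.

**Assumption 3.1.** For some $a,b\in(0,1]$, some $\eta>0$, and all $n\ge1$,
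$$
\mathbb E\Big\|\sum_{t=1}^nU_t\Psi_t\Big\|^2\le\eta n^{2-a},\qquad \mathbb E\Big\|\sum_{t=1}^n(Z_t\otimes\Psi_t-k)\Big\|^2\le\eta n^{2-b}.
$$

Summable autocovariances of $Y_t\Psi_t$ and $Z_t\otimes\Psi_t$, as assumed by Babii, give $a=b=1$. If the autocovariances of $Z_t\otimes\Psi_t$ decay like $|l|^{-b}$ in the lag $l$, with $b<1$, the second inequality holds with that $b$. If $U_t\Psi_t$ is a martingale difference sequence with bounded second moments, then $a=1$ however persistent $(Z_t,W_t)$ is.

**Assumption 3.2.** For some $\gamma,R>0$, we have $\beta=(K^*K)^\gamma\psi$ with $\|\psi\|^2\le R$.

Throughout, we write
$$
\theta=2\gamma\wedge1,\qquad \tau=\frac{2\gamma\vee1}{2\gamma+1}<1.
$$
Since $\tau\theta=2\gamma/(2\gamma+1)$, the weighted inequality of arithmetic and geometric means gives
$$
T^{-\tau\theta}\le\frac1{\alpha T}+\alpha^{2\gamma}\qquad\text{for all }\alpha>0.\tag{3}
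$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for all $T\ge1$ and $\alpha>0$,*
$$
\mathbb E\|\hat\beta-\beta\|^2\le C\Big(\frac1{\alpha T^a}+\alpha^{2\gamma}+T^{-b\theta}\Big),
$$
*where $C$ depends only on $\gamma,R,\eta$, and an upper bound on the norm of $K$.*

By (3), the bound (1) therefore holds whenever $a=1$ and $b\ge\tau$. For $\gamma=1/2$, the first-stage autocovariances may decay as slowly as $|l|^{-1/2}$.

### 3.3 Finitely many measurements

Now let $S=[0,1]^d$. A measurement at $(t,s)$ returns $Z_t(s)$ plus an independent $N(0,\sigma^2)$ error, where $\sigma\in[0,1]$.

For a function $f$ from $S$ to a Hilbert space and $\varkappa\ge0$, define
$$
\Delta^qf(x,y)=\sum_{i=0}^q(-1)^i\binom qi f\Big(x+\frac iq(y-x)\Big),\qquad |f|_\varkappa=\max_{0\le q\le\lceil\varkappa\rceil}\ \sup_{x\ne y}\frac{\|\Delta^qf(x,y)\|}{|x-y|^{q\wedge\varkappa}},
$$
with $\Delta^0f(x,y)=f(x)$. We apply this to $k:S\to\mathcal G$ and to $Z_t$, viewed as a map from $S$ to the square-integrable random variables.

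**Assumption 3.3.** (i) $\sup_w\|\Psi(\cdot,w)\|\le1$. (ii) Each $Z_t$ is jointly measurable, and $|Z_t|_\kappa\le L$ and $|k|_\nu\le L$ for some $L>0$, $\nu>0$, and $\kappa\in[0,\nu]$.

If $\kappa>0$, the choice $\nu=\kappa$ is always available. Bounded Hölder trajectories satisfy (ii). So do Brownian motion and the Poisson process, with $\kappa=1/2$. The case $\kappa=0$ asks only for bounded second moments of $Z_t(s)$ and a smooth first stage.

With $\kappa_m$ as in (2), put $q=\lceil\kappa_m\rceil\le m-1$ and
$$
\varepsilon_m=(Tm)^{-\frac{2\nu}{2\nu+d-2\kappa_m}}\vee\Big(\frac{\sigma^2}{Tm}\Big)^{\frac{2\nu}{2\nu+d}}.
$$
Let $J\ge0$ be the smallest integer with $2^{-2J\nu}\le\varepsilon_m$.

Let $V_\ell$ be the space of functions that are polynomials of degree less than $\lceil\nu\rceil$ on each dyadic cube of side $2^{-\ell}$. Let $P_\ell$ be the orthogonal projection on $V_\ell$. Choose orthonormal bases $(e_i^0)$ of $V_0$ and $(e_i)$ of $V_1\ominus V_0$. There are fixed weights $w_i\in L_2(S^2)$ such that
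$$
\langle f,e_i\rangle=\iint w_i(x,y)\,\Delta^qf(x,y)\,\mathrm dx\,\mathrm dy\qquad\text{for all }f\in L_2(S).\tag{4}
$$
For $q\le1$, which is always the case when $d\le2$, take $w_i(x,y)=e_i(x)$. Lemma A.2 provides the weights in general.

For a dyadic cube $Q$, let $x\mapsto x_Q$ be the scaling and translation that maps $S$ onto $Q$. Define $e_{Q,i}(x_Q)=|Q|^{-1/2}e_i(x)$, and $e_{Q,i}=0$ outside $Q$. A *probe* of $Z_t$ is the random function $X$ constructed as follows.

1. Draw $x$ and $y$ uniformly from $S$. Draw a level $\ell\in\{0,\dots,J\}$ with probability $p_\ell\propto(1+\ell)^{-2}+(1+J-\ell)^{-2}$.
2. If $\ell=0$, measure $Z_t(x)$, call the result $D$, and set $X=p_0^{-1}D\sum_ie_i^0(x)e_i^0$.
3. If $\ell\ge1$, draw $Q$ uniformly among the dyadic cubes of side $2^{1-\ell}$. Measure $Z_t$ at the $q+1$ points entering $\Delta^qZ_t(x_Q,y_Q)$, and let $D$ be this difference computed from the measurements. Set
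$$
X=p_\ell^{-1}|Q|^{-1/2}D\sum_iw_i(x,y)\,e_{Q,i}.
$$

All draws are independent of each other and of the data. In each period, average $\lfloor m/(q+1)\rfloor$ independent probes to obtain $\tilde Z_t$. Let $\tilde K$ be the operator with kernel $\tilde k=T^{-1}\sum_t\tilde Z_t\otimes\Psi_t$, and put
$$
\hat\beta_m=\mathsf R_\alpha(\tilde K)\hat r.
$$

When $d=q=1$ and $\nu\le1$, a probe at a positive level is one increment of $Z_t$ times a multiple of a Haar function. When $q=0$, the locations are independent and uniform, so the estimator also applies to data that arrive at such random times.

From here on, constants may depend on $\gamma,R,\eta,a,b,\kappa,\nu,L,d$, and $\Psi$. They never depend on $T,m,\sigma$, or $\alpha$.

**Theorem 3.2.** *Under Assumptions 3.1–3.3, for all $T,m\ge1$, $\sigma\in[0,1]$, and $\alpha\ge T^{-b}\vee\varepsilon_m$,*
$$
\mathbb E\|\hat\beta_m-\beta\|^2\le C\Big(\frac1{\alpha T^a}+\alpha^{2\gamma}+(T^{-b}\vee\varepsilon_m)^\theta\Big).
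$$

The individual trajectories are not recovered. It is enough that each probe is conditionally unbiased for $P_JZ_t$ and that differencing keeps its variance small at fine scales.

### 3.4 Optimality

Let $\mathcal P_\gamma$ be the class of distributions that satisfy the model and Assumptions 3.1–3.3 with given constants. Let $\mathcal P^0$ be the subclass with $\beta=0$, which does not depend on $\gamma$. For the lower bounds, the instrument function is of the kind used by Babii.

**Assumption 3.4.** The operator $M$ is injective for some distribution of $W$ with infinite support.

The first result shows that the trade-off between the two terms in (1) applies to every estimator.

**Theorem 3.3.** *Under Assumption 3.4, there is $c>0$ with the following property. For all $T\ge1$, all $\alpha\in[T^{-a/(2\gamma+1)},1]$, and every estimator $\tilde\beta$ based on complete trajectories,*
$$
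\sup_{\mathcal P_\gamma}\mathbb E\|\tilde\beta-\beta\|^2\le c\,\alpha^{2\gamma}\quad\Longrightarrow\quad\sup_{\mathcal P^0}\mathbb E\|\tilde\beta-\beta\|^2\ge\frac c{\alpha T^a}.
$$

Suppose that an estimator attains the rate $T^{-2\gamma'a/(2\gamma'+1)}$ on $\mathcal P_{\gamma'}$ for some $\gamma'>\gamma$. Take $\alpha$ to be a small multiple of $T^{-a/(2\gamma'+1)}$. The theorem shows that its maximal risk on $\mathcal P_\gamma$ is at least of order $T^{-2\gamma a/(2\gamma'+1)}$. Hence the dependence of our tuning on $\gamma$ cannot be removed without a polynomial loss. This is compatible with the adaptive rules of Babii, Carrasco, and Tsafack (2024) and Tan and Syrgkanis (2026), since our statement concerns expected loss under second-moment restrictions on dependence.

A *sampling scheme* first sees $(Y_t,W_t)_{t\le T}$ and then makes at most $m$ measurements of each $Z_t$, in any order. Each choice of $(t,s)$ may depend on everything observed so far and on an independent random seed. Define
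$$
\mathcal R(T,m,\sigma)=\inf_{\text{schemes}}\ \inf_{\tilde\beta}\ \sup_{\mathcal P_\gamma}\mathbb E\|\tilde\beta-\beta\|^2.
$$
The value $m=\infty$ stands for complete trajectories, with $\varepsilon_\infty=0$ and $\hat\beta_\infty=\hat\beta$. The following is our main result.

**Theorem 3.4.** *Under Assumption 3.4, uniformly over $T\ge1$, $1\le m\le\infty$, and $\sigma\in[0,1]$,*
$$
\mathcal R(T,m,\sigma)\asymp T^{-\frac{2\gamma a}{2\gamma+1}}+(T^{-b}\vee\varepsilon_m)^{2\gamma\wedge1}.
$$
*The rate is attained by $\hat\beta_m$ with $\alpha=T^{-a/(2\gamma+1)}\vee T^{-b}\vee\varepsilon_m$.*

Consequently, the rate $T^{-2\gamma/(2\gamma+1)}$ is attainable **if and only if**
$$
a=1,\qquad b\ge\tau,\qquad \varepsilon_m=O(T^{-\tau}).
$$
When the first two conditions hold, the third has the following special cases.

- If $\kappa\ge d/2$ and $\sigma=0$, then $m=\lceil d/2\rceil+1$ measurements per period suffice for every $\gamma$. This is two for $d\le2$ and three for $d=3$. Any smaller $m$ fails when $\gamma$ is large enough or small enough.
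- One measurement per period, noisy or not, suffices exactly when $d/(4\nu)\le\gamma\le\nu/d$.
- If $d=1$, $\nu=\kappa<1/2$, $\sigma=0$, and $m\ge2$, the condition is $m\gtrsim T^{\tau/(2\kappa)-1}$.

### 3.5 Infill asymptotics on a common grid

The econometrician may have no control over the measurement times. Consider the setting of Babii's Theorem 3.2, where every trajectory is observed exactly at $0\le s_1<\dots<s_m=1$. Put $s_0=0$ and $h_m=\max_j(s_j-s_{j-1})$. Let $\bar K$ be obtained from $\hat K$ by replacing $Z_t$ with the step function equal to $Z_t(s_j)$ on $(s_{j-1},s_j]$.

**Theorem 3.5.** *Let $d=1$ and $\nu=\kappa\in(0,1]$. With $\alpha=(T^{-a}+h_m^{2\kappa})^{1/(2\gamma+1)}$,*
$$
\sup_{\mathcal P_\gamma}\mathbb E\|\mathsf R_\alpha(\bar K)\hat r-\beta\|^2\le C\Big[(T^{-a}+h_m^{2\kappa})^{\frac{2\gamma}{2\gamma+1}}+T^{-b\theta}\Big].
$$
*Under Assumption 3.4, every estimator based on any fixed grid of $m$ points satisfies*
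$$
\sup_{\mathcal P_\gamma}\mathbb E\|\tilde\beta-\beta\|^2\ge c\Big[(T^{-a}+m^{-2\kappa})^{\frac{2\gamma}{2\gamma+1}}+T^{-b\theta}\Big].
$$

With short memory and a uniform grid, $m\gtrsim T^{1/(2\kappa)}$ is thus necessary and sufficient for the complete-data rate.

By Lemma A.4, all our lower bounds remain valid for strictly stationary, linearly complete processes. When $a=b=1$, they also remain valid under a uniform bound on the sums of absolute autocovariances. In particular, the rate $T^{-2\gamma/(2\gamma+1)}$ is minimax under the assumptions of Babii's Theorem 3.1.

## 4 Conclusions

We have characterized the minimax risk of the mixed-frequency IV regression. Errors in the moment condition enter it with the power $2\gamma/(2\gamma+1)$, while errors in the operator enter only with the larger power $2\gamma\wedge1$. A common grid biases the moment condition and therefore pays the higher price. Randomized measurement times largely remove this bias, and local differences reduce the remaining error in the operator. The results with boundedly many measurements require random or controllable measurement times, and the tuning uses the indices of the class. For the index $\gamma$, Theorem 3.3 shows that this is unavoidable.

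# APPENDIX

## A.1 Proofs

**Notation.** We write $\|\cdot\|_\infty$ for the operator norm and $|K|=(K^*K)^{1/2}$. The Hilbert–Schmidt norm $\|\cdot\|_{\mathrm{HS}}$ of an integral operator equals the $L_2$ norm of its kernel and dominates its operator norm. We put $N=Tm$ and $P_{-1}=0$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$. The constants $c,C>0$ may change from line to line.

The upper bounds rest on three lemmas. The first is deterministic.

**Lemma A.1.** *Let $K$ and $A$ be Hilbert–Schmidt operators and let Assumption 3.2 hold. For all $g\in\mathcal G$, $\alpha>0$, and orthogonal projections $P$,*
$$
\|\mathsf R_\alpha(A)g-\beta\|^2\le C\big(\alpha^{-1}\|g-A\beta\|^2+\alpha^{2\gamma}+\|A-K\|_{\mathrm{HS}}^{2\theta}\big),\tag{A.1}
$$
$$
\|(I-P)\beta\|\le C\|K(I-P)\|_\infty^\theta.\tag{A.2}
$$
*The constant depends only on $\gamma$, $R$, and an upper bound on $\|K\|_\infty$.*

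*Proof.* The spectral theorem and Hölder's inequality give $\||K|^\theta f\|\le\|Kf\|^\theta\|f\|^{1-\theta}$. Hence, for every self-adjoint $B$ with $\|B\|_\infty\le1$,
$$
\|B\beta\|\le\sqrt R\,\||K|^{2\gamma}B\|_\infty\le\sqrt R\,\|K\|_\infty^{2\gamma-\theta}\|KB\|_\infty^\theta.\tag{A.3}
$$
Taking $B=I-P$ proves (A.2).

Next, let $n=\lceil\gamma\rceil$, $B=\alpha^n(\alpha I+A^*A)^{-n}$, and $e=\|A-K\|_{\mathrm{HS}}$. Summing a geometric series gives $\mathsf R_\alpha(A)A=I-B$, so
$$
\mathsf R_\alpha(A)g-\beta=\mathsf R_\alpha(A)(g-A\beta)-B\beta.
$$
By spectral calculus, $\|\mathsf R_\alpha(A)\|_\infty\le n/\sqrt\alpha$ and $\||A|^{2u}B\|_\infty\le\alpha^u$ for $0<u\le n$. It remains to show that $\|B\beta\|\le C(\alpha^\gamma+e^\theta)$.

If $\gamma\le1/2$, this follows from (A.3) and $\|KB\|_\infty\le\sqrt\alpha+e$. If $e>1$, it follows from $\|B\beta\|\le\|\beta\|\le C$.

Suppose that $\gamma>1/2$ and $e\le1$. Consider the compact self-adjoint operator $\mathbf K=\begin{pmatrix}0&K^*\\K&0\end{pmatrix}$, and define $\mathbf A$ likewise. Let $(x_i)$ and $(y_j)$ be orthonormal eigenbases of $\mathbf K$ and $\mathbf A$, with eigenvalues $\lambda_i$ and $\mu_j$. For $F(u)=|u|^{2\gamma}$,
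$$
\langle(F(\mathbf K)-F(\mathbf A))x_i,y_j\rangle=(F(\lambda_i)-F(\mu_j))\langle x_i,y_j\rangle.
$$
The function $F$ is Lipschitz on $|u|\le\|K\|_\infty+1$. Squaring and summing therefore gives $\|F(\mathbf K)-F(\mathbf A)\|_{\mathrm{HS}}\le C\|\mathbf K-\mathbf A\|_{\mathrm{HS}}$. The upper left block yields $\||K|^{2\gamma}-|A|^{2\gamma}\|_\infty\le Ce$. Thus $\||K|^{2\gamma}B\|_\infty\le\alpha^\gamma+Ce$, and the first inequality in (A.3) completes the proof. ∎

The second lemma is an $L_2$ form of the inequality of Whitney (1957). We include a short proof.

**Lemma A.2.** *Let $q\ge1$, and let $\Pi$ be the orthogonal projection of $L_2(S)$ on the polynomials of degree less than $q$. Then $\Delta^q:L_2(S)\to L_2(S^2)$ is bounded and*
$$
\|f-\Pi f\|\le C\|\Delta^qf\|.
$$
*If $\Pi e=0$, there is $w\in L_2(S^2)$ with $\langle f,e\rangle=\langle\Delta^qf,w\rangle$ for all $f$.*

*Proof.* If $x,y$ are independent and uniform on $S$ and $u\in[0,1]$, then $(1-u)x+uy$ has a density on $S$ bounded by $2^d$. Hence $\Delta^q$ is bounded.

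A change of variables gives $\int\Delta^qf(\cdot,y)\,\mathrm dy=f+Hf$, where $H$ is an integral operator with a bounded kernel. In particular, $H$ is compact.

If $\Delta^qf=0$ almost everywhere, every mollification of $f$ has vanishing $q$th differences on a slightly smaller cube. Its $q$th directional derivatives then vanish, so it is a polynomial of degree less than $q$. Passing to the limit gives $f=\Pi f$. Conversely, $\Delta^q\Pi=0$.

If the inequality failed, there would be $f_n$ with $\Pi f_n=0$, $\|f_n\|=1$, and $\Delta^qf_n\to0$. Then $f_n+Hf_n\to0$, so by compactness a subsequence of $f_n$ converges in norm. Its limit has norm one and satisfies $\Pi f=0$ and $\Delta^qf=0$, a contradiction.

Finally, if $\Pi e=0$, then $|\langle f,e\rangle|\le C\|e\|\|\Delta^qf\|$. So $\Delta^qf\mapsto\langle f,e\rangle$ is a well-defined bounded functional, and the Riesz theorem gives $w$. ∎

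Since $\lceil\kappa_m\rceil\le\lceil\nu\rceil$, this justifies (4). We also apply the inequality with $q=\lceil\nu\rceil$ to each coordinate of $x\mapsto k(x_Q)$ in an orthonormal basis of $\mathcal G$. Summing over the coordinates and over the cubes of side $2^{-\ell}$, and then using (A.2), we obtain
$$
\|K(I-P_\ell)\|_{\mathrm{HS}}\le C2^{-\ell\nu},\qquad\|(I-P_\ell)\beta\|\le C2^{-\ell\nu\theta},\qquad\ell\ge0.\tag{A.4}
$$

**Lemma A.3.** *Let $\mathcal F$ be the $\sigma$-field generated by $(Y_t,Z_t,W_t)_{t\le T}$. Under Assumptions 3.2 and 3.3, a probe $X$ of $Z_t$ satisfies*
$$
\mathbb E[X|\mathcal F]=P_JZ_t,\qquad N^{-1}\mathbb E\|X\|^2\le C(\varepsilon_m+T^{-\tau}),\qquad\mathbb E\langle X,\beta\rangle^2\le C.
$$

*Proof.* For $\ell\ge1$, the functions $e_{Q,i}$ with $Q$ of side $2^{1-\ell}$ form an orthonormal basis of $V_\ell\ominus V_{\ell-1}$. By (4),
$$
\iint w_i(x,y)\,\Delta^qZ_t(x_Q,y_Q)\,\mathrm dx\,\mathrm dy=|Q|^{-1/2}\langle Z_t,e_{Q,i}\rangle.
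$$
The pair $(\ell,Q)$ is drawn with probability $p_\ell|Q|$, and the measurement errors are centered. So level $\ell$ contributes $(P_\ell-P_{\ell-1})Z_t$ to the conditional mean. Level zero contributes $P_0Z_t$. This proves the first claim.

Since $q\wedge\kappa\ge\kappa_m$, Assumption 3.3 gives $\mathbb E[D^2|\ell,Q,x,y]\le C(2^{-2\ell\kappa_m}+\sigma^2)$. Orthonormality and the Cauchy–Schwarz inequality then yield
$$
\mathbb E\|X\|^2\le C\sum_{\ell=0}^J\frac{2^{\ell d}(2^{-2\ell\kappa_m}+\sigma^2)}{p_\ell},\qquad\mathbb E\langle X,\beta\rangle^2\le C\sum_{\ell=0}^J\frac{\|(P_\ell-P_{\ell-1})\beta\|^2}{p_\ell}.
$$
The second sum is bounded, by (A.4) and $p_\ell^{-1}\le4(1+\ell)^2$.

For the first sum, use $p_\ell^{-1}\le4(1+J-\ell)^2$ and $2^J\le2\varepsilon_m^{-1/(2\nu)}$. The part involving $\sigma^2$ is at most $C\sigma^22^{Jd}\le CN\varepsilon_m$. If $\kappa_m<d/2$, the other part is at most $C2^{J(d-2\kappa_m)}\le CN\varepsilon_m$. If $\kappa_m=d/2$, it is at most
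$$
C(1+J)^3\le C\log^3(2N)\le CN^{1-\tau}\le CNT^{-\tau}.\qquad∎
$$

**Proof of Theorem 3.1.** We have $\hat r-\hat K\beta=T^{-1}\sum_tU_t\Psi_t$. By Assumption 3.1,
$$
\mathbb E\|\hat r-\hat K\beta\|^2\le\eta T^{-a},\qquad\mathbb E\|\hat K-K\|_{\mathrm{HS}}^2\le\eta T^{-b}.\tag{A.5}
$$
Take expectations in (A.1) with $A=\hat K$ and $g=\hat r$, and apply Jensen's inequality to the last term. ∎

**Proof of Theorem 3.2.** Put $\varepsilon=T^{-b}\vee\varepsilon_m$. There are $T\lfloor m/(q+1)\rfloor\ge N/(2q+2)$ probes, and they are independent given $\mathcal F$. Lemma A.3 and $\|\Psi_t\|\le1$ give
$$
\mathbb E\|\tilde K-\hat KP_J\|_{\mathrm{HS}}^2\le C(\varepsilon_m+T^{-\tau}),\qquad\mathbb E\|(\tilde K-\hat KP_J)\beta\|^2\le C/N.
$$
By (A.4) and (A.5), both $\mathbb E\|\hat KP_J-K\|_{\mathrm{HS}}^2$ and $\mathbb E\|\hat K(I-P_J)\|_{\mathrm{HS}}^2$ are at most $C\varepsilon$. In particular,
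$$
\mathbb E\|\tilde K-K\|_{\mathrm{HS}}^2\le C(\varepsilon+T^{-\tau}).
$$
Since $I-P_J$ is idempotent,
$$
\hat r-\tilde K\beta=(\hat r-\hat K\beta)+\hat K(I-P_J)\,(I-P_J)\beta-(\tilde K-\hat KP_J)\beta.
$$
Moreover, $\|(I-P_J)\beta\|^2\le C\varepsilon^\theta$ by (A.4). Hence $\mathbb E\|\hat r-\tilde K\beta\|^2\le C(T^{-a}+\varepsilon^{1+\theta})$. Now (A.1) and Jensen's inequality give
$$
\mathbb E\|\hat\beta_m-\beta\|^2\le C\Big(\frac{T^{-a}+\varepsilon^{1+\theta}}\alpha+\alpha^{2\gamma}+\varepsilon^\theta+T^{-\tau\theta}\Big).
$$
The result follows from $\alpha\ge\varepsilon$ and (3). ∎

**Ingredients of the lower bounds.** Let $W_t$ be i.i.d. with the distribution in Assumption 3.4. Since $M$ is injective, there are bounded functions $\phi_1,\phi_2$ such that $g_1=M\phi_1$ and $g_2=M\phi_2$ are orthonormal. Write $\phi_{it}=\phi_i(W_t)$. Let $\epsilon_t$ be i.i.d. $N(0,1)$. Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $\|\varphi\|=1$.

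If $\mathbb E[Z_t|W_t]=\phi_{1t}f$ with $f\ne0$, then $k=f\otimes g_1$ and $K^*K=\langle f,\cdot\rangle f$. In that case
$$
\beta_f=\sqrt R\,\|f\|^{2\gamma-1}f
$$
satisfies Assumption 3.2.

A *persistent chain* is a stationary Markov chain $(\xi_t)$ that is redrawn from its marginal distribution with probability $1/(2T)$ at each date and otherwise keeps its value. Its autocorrelation at lag $l$ is $(1-1/(2T))^{|l|}$. Therefore, for $u\in(0,1]$,
$$
\operatorname{Var}\Big(\sum_{t=1}^n\xi_t\Big)\le n(n\wedge4T)\operatorname{Var}(\xi_1)\le4T^un^{2-u}\operatorname{Var}(\xi_1).\tag{A.6}
$$
Also, $\Pr(\xi_1=\dots=\xi_T=x)\ge\Pr(\xi_1=x)/2$ for every $x$.

The sequences $(W_t)$ and $(\epsilon_t)$ and the auxiliary variables introduced below are mutually independent. Each construction contains a scale factor $c_0\in(0,1]$. It will satisfy Assumption 3.1 with $Cc_0^2$ in place of $\eta$, and Assumption 3.3 with $Cc_0$ in place of $L$. We fix $c_0$ so small that these constants are at most $\eta/4$ and $L/2$.

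**Proof of Theorem 3.3.** Let $f$ be the constant function $c_0\sqrt\alpha$ and let $Z_t=\phi_{1t}f$. Put
$$
\mu=\langle\beta_f,f\rangle=\sqrt R\,(c_0^2\alpha)^{\gamma+1/2},\qquad p=T^{-a}\alpha^{-2\gamma-1}\le1.
$$
Under $\mathbb P_1$, the slope is $\beta_f$ and $Y_t=\mu\phi_{1t}+c_0\epsilon_t$. The data are i.i.d., and $\mathbb P_1\in\mathcal P_\gamma$.

Under $\mathbb P_0$, the slope is zero and $Y_t=U_t=\mu\xi_t\phi_{1t}+c_0\epsilon_t$. Here $\xi_t$ is a persistent chain that equals $1$ and $-1$ with probability $p/2$ each, and $0$ otherwise. Then $\mathbb E[U_t|W_t]=0$. The variables $U_t\Psi_t-\mu\xi_tg_1$ are centered and uncorrelated, with second moments at most $Cc_0^2$. Moreover, $\mu^2\operatorname{Var}(\xi_1)\le Rc_0^2T^{-a}$. By (A.6) with $u=a$, we get $\mathbb P_0\in\mathcal P^0$.

The event $\xi_1=\dots=\xi_T=1$ has probability at least $p/4$. Conditionally on it, the sample has the same law as under $\mathbb P_1$. Hence
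$$
\mathbb E_0\|\tilde\beta\|^2\ge\frac p4\,\mathbb E_1\|\tilde\beta\|^2.
$$
If $\mathbb E_1\|\tilde\beta-\beta_f\|^2\le\|\beta_f\|^2/4$, then $\mathbb E_1\|\tilde\beta\|^2\ge\|\beta_f\|^2/4$ by the triangle inequality. It follows that $\mathbb E_0\|\tilde\beta\|^2\ge p\|\beta_f\|^2/16$. Since $\|\beta_f\|^2=Rc_0^{4\gamma}\alpha^{2\gamma}$, the theorem holds with $c=Rc_0^{4\gamma}/16$. The argument also covers randomized estimators. ∎

**Proof of Theorem 3.4.** The upper bound follows from Theorems 3.1 and 3.2, because $x^{2\gamma}\le x^\theta$ for $x\in[0,1]$. For the lower bound, it suffices to treat each term separately.

*Step 1: the first term.* Every sampling scheme can be simulated from complete trajectories. Theorem 3.3 with $\alpha=T^{-a/(2\gamma+1)}$ therefore gives $\mathcal R\ge cT^{-2\gamma a/(2\gamma+1)}$.

In the remaining steps, let $\chi=1$ if $\gamma>1/2$ and $\chi=0$ otherwise. We use families of functions $v_\omega$ with integral zero and a common norm $h\le1$. Put $f_\omega=c_0(\chi+v_\omega)$ and $\beta_\omega=\beta_{f_\omega}$. Then
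$$
\beta_\omega=\lambda(\chi+v_\omega),\qquad\lambda=\sqrt R\,c_0^{2\gamma}(\chi+h^2)^{\gamma-1/2},\qquad\lambda h\ge ch^\theta.\tag{A.7}
$$
Neither $\lambda$ nor $\langle\beta_\omega,f_\omega\rangle$ depends on $\omega$.

*Step 2: memory of the first stage.* Take $h=T^{-b/2}$ and $v_\omega=\omega h\varphi$ with $\omega=\pm1$. Let $\xi_t$ be a persistent chain that is uniform on $\{0,2\}$, and set
$$
Z_t=c_0\phi_{1t}(\chi+\xi_tv_\omega),\qquad Y_t=\langle\beta_\omega,Z_t\rangle+c_0\epsilon_t.
$$
Then $Z_t\otimes\Psi_t-k$ is the sum of $c_0(\xi_t-1)v_\omega\otimes g_1$ and a centered uncorrelated sequence with second moments at most $Cc_0^2$. By (A.6) with $u=b$, both distributions belong to $\mathcal P_\gamma$.

With probability at least $1/4$, we have $\xi_1=\dots=\xi_T=0$. On this event the sample does not depend on $\omega$. The average of the two risks is thus at least $\lambda^2h^2/4\ge cT^{-b\theta}$. This completes the case $m=\infty$.

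*Step 3: reduction for the sampling terms.* Let $1/\delta$ be a positive integer, and divide $S$ into $\delta^{-d}$ cubes of side $\delta$. Let $\varphi_j(s)=\varphi((s-z_j)/\delta)$, where $z_j$ is the lower corner of cube $j$. For $\omega\in\{-1,1\}^{\delta^{-d}}$, put
$$
v_\omega=\delta^\nu\sum_j\omega_j\varphi_j,\qquad h=\delta^\nu.
$$
If $|x_j|\le1$, the $i$th difference of $\sum_jx_j\varphi_j$ at $(x,y)$ is at most $C\min\{1,(|x-y|/\delta)^i\}$ in absolute value. Consequently,
$$
\Big|\delta^\varkappa\sum_jx_j\varphi_j\Big|_\varkappa\le C,\qquad\varkappa\in\{\kappa,\nu\}.\tag{A.8}
$$
We will choose i.i.d. random functions $G_t$ with mean $v_\omega$ and $|G_t|_\kappa\le C$, and set
$$
Z_t=c_0\phi_{1t}(\chi+G_t),\qquad Y_t=\langle\beta_\omega,f_\omega\rangle\phi_{1t}+c_0\epsilon_t.
$$
The data are i.i.d., and $U_t=c_0\epsilon_t-c_0\phi_{1t}\langle\beta_\omega,G_t-v_\omega\rangle$ has mean zero given $W_t$. Together with (A.8), this shows that these distributions belong to $\mathcal P_\gamma$. The variables $(Y_t,W_t)$ are independent of the $G_t$, and their law does not depend on $\omega$.

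Fix a sampling scheme. Let $\mathbb P_\omega$ be the law of its observations, and let $\omega^j$ be $\omega$ with the $j$th sign reversed. On cube $j$, the squared distance between $\beta_\omega$ and $\beta_{\omega^j}$ is $4\lambda^2h^2\delta^d$. We use the inequality
$$
\int\mathrm d\mathbb P\wedge\mathrm d\mathbb P'\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')},
$$
see Tsybakov (2009, Lemma 2.6). Sum the two-point bounds over the cubes, average over $\omega$, and apply Jensen's inequality. This gives
$$
\max_\omega\mathbb E_\omega\|\tilde\beta-\beta_\omega\|^2\ge\frac{\lambda^2h^2}2e^{-\delta^d\mathcal K},\qquad\mathcal K=\max_\omega\sum_j\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^j}).
$$
By (A.7), the maximal risk is at least $c\delta^{2\nu\theta}$ whenever $\delta^d\mathcal K\le C$.

By the chain rule, each divergence is the expected sum of the conditional divergences of the successive measurements. The choices of locations contribute nothing, because they follow the same rule under every $\omega$.

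*Step 4: measurement noise.* Let $\sigma>0$ and $G_t=v_\omega$. A measurement in cube $j$ contributes at most $C\delta^{2\nu}/\sigma^2$ to the $j$th divergence and nothing to the others. Hence $\mathcal K\le CN\delta^{2\nu}/\sigma^2$. Taking $1/\delta=\lceil(N/\sigma^2)^{1/(2\nu+d)}\rceil$ gives
$$
\mathcal R\ge c(\sigma^2/N)^{2\nu\theta/(2\nu+d)}.
$$

It remains to prove that $\mathcal R\ge cN^{-2\nu\theta/(2\nu+d-2\kappa_m)}$. If $\kappa_m=d/2$, this follows from Step 1. Otherwise it suffices to construct $G_t$ with
$$
\mathcal K\le CN\delta^{2(\nu-\kappa_m)}\tag{A.9}
$$
and to take $1/\delta=\lceil N^{1/(2\nu+d-2\kappa_m)}\rceil$. In doing so, we may replace each measurement by an observation from which it can be simulated.

*Step 5: the case $\kappa_m=\kappa$.* Put $u=\delta^{\nu-\kappa}/2$. Let $\xi_{tj}$ be independent signs with means $\omega_ju$, and let $G_t=2\delta^\kappa\sum_j\xi_{tj}\varphi_j$. Then $\mathbb EG_t=v_\omega$, and $|G_t|_\kappa\le C$ by (A.8).

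Let a measurement of $Z_t$ in cube $j$ reveal $\xi_{tj}$. The first such measurement contributes $u\log\frac{1+u}{1-u}\le3u^2$ to the $j$th divergence and nothing to the others. Repeated measurements contribute nothing. This proves (A.9).

*Step 6: the case $\kappa_m=m-1<d/2$.* Here $m$ is bounded in terms of $d$. Let $\mathbf p(s)$ be the vector of monomials of degree at most $m-1$. Let $G_t=v_\omega+\zeta_t^\top\mathbf p$, where the $\zeta_t$ are independent standard normal vectors. Again $\mathbb EG_t=v_\omega$ and $|G_t|_\kappa\le C$. Let a measurement reveal $G_t(s)$ exactly.

Let $s_1,\dots,s_n$, with $n\le m$, be the distinct locations used in period $t$, in the order of their first use. Polynomials of degree at most $m-1$ interpolate arbitrary values at these points, so the vectors $\mathbf p(s_i)$ are linearly independent. The Gram–Schmidt procedure gives
$$
\mathbf p(s_i)=\sum_{l<i}c_{il}\,\mathbf p(s_l)+\varsigma_io_i,
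$$
with $\varsigma_i>0$ and orthonormal vectors $o_i$. Each location is determined by earlier observations and the seed. Given the past, $G_t(s_i)$ is therefore normal with variance $\varsigma_i^2$ and mean
$$
v_\omega(s_i)+\sum_{l<i}c_{il}\big(G_t(s_l)-v_\omega(s_l)\big).
$$
Put $F=v_\omega-v_{\omega^j}=\pm2\delta^\nu\varphi_j$. Suppose that a vector $z$ satisfies $z^\top\mathbf p(s_i)=F(s_i)$ for all $i\le n$. Then the conditional means under $\omega$ and $\omega^j$ differ by $\varsigma_iz^\top o_i$. Along every history, period $t$ thus contributes
$$
\frac12\sum_i(z^\top o_i)^2\le\frac{|z|^2}2
$$
to the $j$th divergence.

If no $s_i$ lies in the interior of cube $j$, take $z=0$. Otherwise we use Kergin interpolation (Kergin, 1980; Micchelli, 1980). It states that, for smooth $F$, the polynomial
$$
s\mapsto\sum_{i=0}^{n-1}\int_{\Sigma_i}\mathrm D^iF\Big(s_1+\sum_{l=1}^iu_l(s_{l+1}-s_1)\Big)[s-s_1,\dots,s-s_i]\,\mathrm du
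$$
agrees with $F$ at $s_1,\dots,s_n$. Here $\Sigma_i=\{u\in[0,1]^i:\sum_lu_l\le1\}$, the derivative $\mathrm D^iF$ is viewed as an $i$-linear form, and the term $i=0$ is $F(s_1)$.

This polynomial has degree at most $m-1$. The derivatives of $F$ of order at most $m-1$ are bounded by $C\delta^{\nu-m+1}$. Its coefficient vector therefore satisfies $|z|\le C\delta^{\nu-m+1}$, however close the locations are to each other. At most $m$ cubes are visited in each period, so (A.9) follows. ∎

**Proof of Theorem 3.5.** Assumption 3.3 and Minkowski's inequality give $\mathbb E\|\bar K-\hat K\|_{\mathrm{HS}}^2\le L^2h_m^{2\kappa}$. Put $e=T^{-a}+h_m^{2\kappa}\le2$. By (A.1) and (A.5), the risk is at most
$$
C\big(e/\alpha+\alpha^{2\gamma}+e^\theta+T^{-b\theta}\big).
$$
Since $\theta\ge2\gamma/(2\gamma+1)$, the upper bound follows.

For the lower bound, Steps 1 and 2 above supply the terms in $T$. To obtain the term in $m$, put
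$$
v(s)=\tfrac14\min_{1\le j\le m}|s-s_j|^\kappa,\qquad\bar v=\int v,\qquad\varrho=\tfrac14\bar v^{1/(2\gamma+1)}.
$$
The function $v$ vanishes on the grid, and $|v|_\kappa\le1/4$. The points at distance at least $1/(4m)$ from the grid have measure at least $1/2$, so $\bar v\ge cm^{-\kappa}$.

Let $f_0=\varrho\varphi$ and $f_1=\varrho\varphi+v$. For $i=0,1$, consider the i.i.d. model
$$
Z_t=c_0(\phi_{1t}+\phi_{2t}f_i),\qquad Y_t=\langle\beta_i,Z_t\rangle+c_0\epsilon_t,
$$
with slopes to be chosen. Its operator satisfies $K_i^*K_i=c_0^2(\langle1,\cdot\rangle1+\langle f_i,\cdot\rangle f_i)$.

The Gram matrix of $(1,f_1)$ has diagonal entries $1$ and $\|f_1\|^2\le1/4$, and off-diagonal entry $\bar v$. Its largest eigenvalue $\Lambda$ lies in $[1,5/4]$. A corresponding eigenvector is $(1,x)$, where
$$
x=\frac{\bar v}{\Lambda-\|f_1\|^2}\in\Big[\frac{4\bar v}5,\frac{4\bar v}3\Big].
$$
Define
$$
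\beta_1=c_1(1+xf_1),\qquad\beta_0=c_1\Lambda(1+x\varphi/\varrho).
$$
Then $\beta_1$ is an eigenfunction of $K_1^*K_1$ with eigenvalue $c_0^2\Lambda$. Also, $\beta_0=(K_0^*K_0)^\gamma\psi_0$ with
$$
\|\psi_0\|^2=c_1^2\Lambda^2c_0^{-4\gamma}(1+x^2\varrho^{-4\gamma-2})\le Cc_1^2.
$$
For a small constant $c_1$, both models therefore belong to $\mathcal P_\gamma$.

In both models, $(\langle\beta_i,1\rangle,\langle\beta_i,f_i\rangle)=c_1\Lambda(1,x)$, so the outcomes coincide. The regressors coincide on the grid. The two models are thus observationally identical, while
$$
\|\beta_0-\beta_1\|\ge\langle\beta_0-\beta_1,\varphi\rangle=c_1x\big(\Lambda/\varrho-\langle f_1,\varphi\rangle\big)\ge\frac{c_1x}{2\varrho}\ge c\,\bar v^{2\gamma/(2\gamma+1)}.
$$
One of the two risks is at least $\|\beta_0-\beta_1\|^2/4$, which completes the proof. ∎

**Lemma A.4.** *The lower bounds in Theorems 3.3–3.5 remain valid if the classes are restricted to strictly stationary processes with $Z$ linearly complete for $W$. If $a=b=1$, one may further require that the autocovariance functions of $Y_t\Psi_t$ and $Z_t\otimes\Psi_t$ have $L_1$ norms on the diagonal whose sum over all lags is at most a fixed constant $C$.*

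*Proof.* Fix the values of $T,m,\sigma$, and $\alpha$. Each lower bound uses a finite family of strictly stationary models, driven by i.i.d. variables and at most one persistent chain.

Let $F_t$ be a centered, square-integrable, $L_2$-valued function of the variables of date $t$. For $l\ne0$, its autocovariance on the diagonal is
$$
\big(1-1/(2T)\big)^{|l|}\operatorname{Var}\big(\mathbb E[F_1(\cdot)|\xi_1]\big)\ge0,
$$
or zero if there is no chain. Hence
$$
\mathbb E\Big\|\sum_{t=1}^nF_t\Big\|^2\le4Tn\,\mathbb E\|F_1\|^2.\tag{A.10}
$$
By nonnegativity, the sum of the $L_1$ norms of the autocovariances equals $\lim_nn^{-1}\mathbb E\|\sum_{t\le n}F_t\|^2$. When $a=b=1$, Assumption 3.1 therefore implies the stated summability for every model of this form.

We now enforce linear completeness without leaving this form. Choose nonzero bounded functions $\phi_3,\phi_4,\dots$ that are orthogonal in $L_2(W)$ to each other and to $\phi_1,\phi_2$. Let $(\pi_i)_{i\ge3}$ be an orthonormal polynomial basis of $L_2(S)$. Put $H_t=\sum_{i\ge3}\rho_i\phi_i(W_t)\pi_i$, where $\rho_i>0$ decreases so fast that the series and its derivatives up to order $\lceil\nu\rceil$ converge uniformly.

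For $u>0$, replace $Z_t$ by $Z_t^u=Z_t+uH_t$, and let $K_u$ be the resulting operator. In every original model, $\mathbb E[\langle Z_t,f\rangle|W_t]$ lies in the span of $\phi_1,\phi_2$. So $\mathbb E[\langle Z_t^u,f\rangle|W_t]=0$ forces $\langle f,\pi_i\rangle=0$ for all $i$, and $Z^u$ is linearly complete.

If the original slope is $\beta=(K^*K)^\gamma\psi$, with $\psi=0$ when $\beta=0$, set
$$
\beta^u=(K_u^*K_u)^\gamma\psi,\qquad Y_t^u=Y_t+\mathbb E\big[\langle\beta^u,Z_t^u\rangle-\langle\beta,Z_t\rangle\,\big|\,W_t\big].
$$
The new error is $U_t-\langle\beta^u-\beta,Z_t-\mathbb E[Z_t|W_t]\rangle$, which has mean zero given $W_t$. As $u\to0$, we have $\beta^u\to\beta$. By (A.10) and the slack left in the choice of $c_0$, the perturbed models satisfy Assumptions 3.1–3.3 for small $u$.

The shift $uH_t$ is a known function of $W_t$, common to the whole family, so it can be subtracted from the observations. Because $Y_t$ contains the independent Gaussian term $c_0\epsilon_t$, the law of $(Y_t^u,Z_t,W_t)_{t\le T}$ converges in total variation to that of $(Y_t,Z_t,W_t)_{t\le T}$.

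Finally, project any estimator on a fixed ball containing all the slopes involved. This does not increase its risks, and it makes the loss bounded. The risks then converge as $u\to0$, uniformly over schemes and projected estimators. Each lower bound therefore persists with its constant halved. ∎
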